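\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\lra}{\longrightarrow}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cp}{\mathcal{C}_{\mathrm{pol}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{When does the contraction property hold up to a constant for convex functions on normed spaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

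\begin{abstract}
Ohta proved that gradient flows of convex functions on a normed space are all non-expanding only if the norm comes from an inner product, and asked whether they are non-expanding up to a multiplicative constant.
We answer this for every strictly convex, possibly asymmetric norm on $\R^n$.
In the plane, such a constant exists if and only if the unit circle has positive centro-affine length, and the best constant is an explicit multiple of the reciprocal of this length, up to an additive error controlled by the asymmetry.
An estimate with a loss of order $\log/\log\log$ holds in all planes, and this order is optimal.
For $n\ge 3$, a constant exists only for inner products.
\end{abstract}

\section{Introduction}

Two gradient curves $\xi,\zeta$ of a convex function on a Hilbert space never move away from each other \cite{Br}.
This \emph{contraction property} is the basis of the well-posedness theory of gradient flows.
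It extends to many metric spaces with a Riemannian infinitesimal structure, among them $\mathrm{CAT}(0)$-spaces \cite{Ma} and $\mathrm{RCD}$-spaces \cite{St}; see \cite{AGS} for the general theory.

Normed spaces behave differently.
Ohta and Sturm \cite{OS} found a convex function on a normed space whose gradient flow is not contractive, and Ohta \cite[Theorem~3.1]{Oh} proved that this happens for every strictly convex norm on $\R^n$, $n \ge 2$, not induced from an inner product.
More recently, Laschos \cite[Proposition~8.9]{La} showed that the related evolution variational inequality fails on smooth strictly convex non-Euclidean planes even for affine functions.
A scaling argument \cite[Corollary~3.2]{Oh} leaves one natural substitute, which we call the \emph{weak contraction property}:
\begin{equation}\label{eq:C}
\|\zeta(t)-\xi(t)\| \le C\|\zeta(0)-\xi(0)\| \quad \text{for all}\ t\ge 0,
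\end{equation}
where $C$ depends only on the norm.
Whether \eqref{eq:C} holds is the problem raised in \cite[Remark~3.3]{Oh} (see also \cite{OZ}), where it is suggested that $C$ should depend on the uniform convexity of the norm.

Let $\cC\in[1,\infty]$ be the best constant in \eqref{eq:C}, so that Ohta's theorem says that $\cC>1$ for non-inner product norms.
Our main result (Theorem~\ref{th:plane}) determines the size of $\cC$ in the plane.
The relevant invariant is the \emph{centro-affine length}
\begin{equation}\label{eq:Omega}
\Omega:=\int_0^{2\pi}\sqrt{1+\frac{h''(\phi)}{h(\phi)}}\,\d\phi,
\end{equation}
where $h$ is the support function of the unit ball and $h''$ is its pointwise second derivative, which exists almost everywhere.
We prove that $\cC<\infty$ if and only if $\Omega>0$.
For symmetric norms we obtain
\[ \frac{4}{\Omega}\le\cC\le\frac{8}{\Omega}+19, \]
and more precisely $\Gamma\le\cC\le\Gamma+19$ for an explicit multiple $\Gamma$ of $1/\Omega$.
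The lower bound $\cC \ge \Gamma$ holds for asymmetric norms too.
It is a quantitative form of Ohta's theorem, since $\Gamma>1$ unless the norm comes from an inner product.
For instance, $\cC=(2/\pi)\sqrt{q}+O(1)$ for the plane $\ell_q^2$ as $q\to\infty$, whereas $\cC=\infty$ for some strictly convex $C^1$-norms.

Two further results complete the picture.
In every strictly convex plane, including those with $\Omega=0$, the flow of an $L$-Lipschitz convex function increases a small distance $d$ in time $t$ at most by a factor of order $\log(Lt/d)/\log\log(Lt/d)$.
This bound is uniform over symmetric norms, and as such it is optimal (Theorem~\ref{th:log}).
In dimension $n\ge3$, Ohta's conclusion $\cC>1$ improves to $\cC=\infty$, with no assumption of symmetry or smoothness (Theorem~\ref{th:high}).

The test functions in \cite{Oh} are maxima of two linear functions.
For our lower bounds we develop this idea by letting a gradient curve cross a long sequence of faces of a polyhedral function, so that small expansions accumulate.
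The upper bounds come from the linearized flow.
Other borrowed ideas are credited where they are used.

Section~\ref{sc:pre} collects the tools.
Section~\ref{sc:plane} treats the weak contraction property in the plane, and Section~\ref{sc:log} the logarithmic estimate.
Section~\ref{sc:high} deals with higher dimensions and ends with a corollary on $K$-convex functions and some examples.

\section{Preliminaries}\label{sc:pre}

Throughout, $n\ge2$, and $|\cdot|$, $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product.
We write $a_+:=\max\{a,0\}$.

\subsection{Gradient curves and their approximation}

A \emph{norm} is a positively homogeneous, subadditive function $\|\cdot\|$ on $\R^n$ which is positive outside the origin.
Its closed unit ball and unit sphere are $\sB$ and $\sS$, and its asymmetry is measured by
\[ \Lambda:=\max_{x\in\sS}\|{-x}\|\ge1. \]
We assume that the norm is \emph{strictly convex}, that is, $\sS$ contains no segment.
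Otherwise gradient curves are not unique and \eqref{eq:C} fails trivially.
The dual norm is $\|p\|_*:=\max_{x\in\sB}p(x)$, with unit ball $\sB^\circ$.
The Legendre transform $\cL(p)$ is the unique vector $v$ with $p(v)=\|v\|^2=\|p\|_*^2$; it is continuous and positively homogeneous in $p$.

The slope of a convex function $f\colon\R^n\lra\R$ is
\begin{equation}\label{eq:slope}
|\del f|(x)=\sup_{y\ne x}\frac{(f(x)-f(y))_+}{\|y-x\|}=\max_{v\in\sB}\bigl(-f'(x;v)\bigr),
\end{equation}
where $f'(x;v)$ is the one-sided directional derivative.
As in \cite{AGS,Oh}, a \emph{gradient curve} is a continuous curve $\xi\colon[0,T)\lra\R^n$, locally absolutely continuous on $(0,T)$, such that
\begin{equation}\label{eq:EDI}
f\bigl(\xi(t)\bigr)+\frac12\int_s^t\Bigl(\|\dot\xi(\tau)\|^2+|\del f|^2\bigl(\xi(\tau)\bigr)\Bigr)\,\d\tau=f\bigl(\xi(s)\bigr)
\end{equation}
for $0<s<t<T$, and hence also for $s=0$.
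The inequality ``$\ge$'' is automatic.
A locally Lipschitz curve is a gradient curve if, for almost every $t$, $f$ is differentiable at $\xi(t)$ and $\dot\xi(t)=\cL(-\d f(\xi(t)))$.

\begin{lemma}\label{lm:right}
At every time $t$, a gradient curve $\xi$ has a right derivative.
It is the unique minimizer of $v\longmapsto f'(\xi(t);v)+\|v\|^2/2$, and its norm is $|\del f|(\xi(t))$.
\end{lemma}

\begin{proof}
Put $x:=\xi(t)$.
The function in question is strictly convex and coercive.
By \eqref{eq:slope}, its minimum is $-|\del f|^2(x)/2$ and its minimizer has norm $|\del f|(x)$.
For $v_\ve:=(\xi(t+\ve)-x)/\ve$, convexity, Jensen's inequality and \eqref{eq:EDI} give
\[ f'(x;v_\ve)+\frac{\|v_\ve\|^2}{2}\le-\frac1{2\ve}\int_t^{t+\ve}|\del f|^2\bigl(\xi(\tau)\bigr)\,\d\tau\le-\frac{|\del f|^2(x)}2+o(1), \]
since the slope is lower semi-continuous.
Thus $v_\ve$ tends to the minimizer as $\ve\downarrow0$.
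\end{proof}

We call a function \emph{regular} if it is $C^\infty$ and its Hessian is bounded below by a positive constant.
By Peano's theorem and the compactness of sublevel sets, a regular function has a gradient curve on $[0,\infty)$ from every point.
Every convex function $f$ is the locally uniform limit of the regular functions
\begin{equation}\label{eq:fj}
f_j:=f*\varphi_j+|\cdot|^2/j,
\end{equation}
where $\varphi_j$ are standard mollifiers.
The next lemma transfers estimates from $f_j$ to \emph{all} gradient curves of $f$.
The comparison with a Lipschitz semigroup in its proof is a device from the theory of conservation laws \cite[Chapter~2]{Bs}.

\begin{lemma}\label{lm:approx}
Let strictly convex norms $\|\cdot\|_j$ and regular functions $f_j$ converge locally uniformly to $\|\cdot\|$ and $f$.
Suppose that $(f_j,\|\cdot\|_j)$ has a unique gradient curve $t\longmapsto G^j_t(x)$ from each $x$, and that
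\begin{enumerate}[{\rm (i)}]
\item the maps $(t,x)\longmapsto G^j_t(x)$ are equicontinuous on compact sets;
\item every point not minimizing $f$ has a neighborhood on which the maps $G^j_t$, for all small $t$ and large $j$, have a common Lipschitz constant.
\end{enumerate}
Then a subsequence of $G^j$ converges locally uniformly to a map $G$, and every gradient curve of $f$ satisfies $\xi(t)=G_t(\xi(0))$.

In particular, if the gradient curves of $(f_j,\|\cdot\|_j)$ satisfy \eqref{eq:C} with constants $C_j\to C<\infty$, then those of $(f,\|\cdot\|)$ satisfy \eqref{eq:C} with the constant $C$.
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem provides $G$, which is a continuous semigroup.
Its orbits are gradient curves.
Indeed, ``$\le$'' in \eqref{eq:EDI} passes to the limit by the lower semi-continuity of $\int\|\dot\xi\|^2$, the first formula in \eqref{eq:slope}, and Fatou's lemma.

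By continuity and the semigroup property, it suffices to show $\xi(t)=G_t(\xi(0))$ for small $t$.
If $\xi(0)$ minimizes $f$, both curves are constant.
Otherwise, fix a small $t$ and consider the continuous curve $s\longmapsto G_{t-s}(\xi(s))$ on $[0,t]$.
By (ii) and Lemma~\ref{lm:right},
\[ \bigl|G_{t-s-\ve}\bigl(\xi(s+\ve)\bigr)-G_{t-s}\bigl(\xi(s)\bigr)\bigr|=O\Bigl(\bigl|\xi(s+\ve)-G_\ve\bigl(\xi(s)\bigr)\bigr|\Bigr)=o(\ve). \]
Its right derivative vanishes everywhere, so it is constant.

In the last assertion, uniqueness and (ii) are immediate.
Moreover, $\|G^j_{t+\ve}(x)-G^j_t(x)\|_j\le C_j\|G^j_\ve(x)-x\|_j$ bounds the speed of the orbit by $C_j$ times the slope of $f_j$ at $x$, which gives (i).
\end{proof}

\subsection{Polyhedral functions and chains}

Let $\Cp\le\cC$ be the best constant in \eqref{eq:C} for \emph{polyhedral} functions, that is, maxima of finitely many affine functions.
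Put
\[ \cN:=\{(u,p)\mid\|u\|=\|p\|_*=p(u)=1\}. \]
A \emph{chain} is a sequence $z_i=(u_i,p_i)\in\cN$, $0\le i\le m$, with $p_{i-1}(u_i)>0$ for all $i \ge 1$.
Given numbers $0\le c_i<p_{i-1}(u_i)$, we set
\begin{equation}\label{eq:M}
M_iw:=w-\frac{p_{i-1}(w)-c_ip_i(w)}{1-c_ip_i(u_{i-1})}\,(u_{i-1}-c_iu_i)
\end{equation}
and call $M_m\cdots M_1$ a \emph{transfer map} from $z_0$ to $z_m$.
The denominator is at least $1-c_i>0$.
For $c_i=0$ we have $M_i=\Pi_{z_{i-1}}$, where
\[ \Pi_{(u,p)}w:=w-p(w)u. \]
The maps $M_i$ are the usual jump matrices for the linearization of a discontinuous vector field (see \cite{Fi}).
The point of the next lemma is that a single convex function realizes any such product.

\begin{lemma}\label{lm:chain}
Every transfer map $M$ satisfies $\|Mw\|\le\Cp\|w\|$ for all $w \ne 0$.
\end{lemma}

\begin{proof}
By continuity we may assume that all $c_i$ are positive.
Put $s_0:=1$, $s_i:=c_1\cdots c_i$, $v_i:=s_iu_i$ and $P_i:=s_ip_i$, so that $\cL(P_i)=v_i$.
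For small $\ve>0$, define $0=t_0<\dots<t_{m+1}$ by $t_{i+1}-t_i=\ve^i$.
Let $\xi$ and $E$ be continuous and vanish at $t=0$, with $\dot\xi=v_i$ and $\dot E=-s_i^2$ on $(t_i,t_{i+1})$.
Set
\[ l_j(x):=E(t_j)-P_j\bigl(x-\xi(t_j)\bigr),\qquad f:=\max_{0\le j\le m}l_j,\qquad g_j:=E-l_j\circ\xi. \]
The function $g_j$ vanishes on $[t_j,t_{j+1}]$ and has slope $P_j(v_i)-s_i^2$ on $(t_i,t_{i+1})$.
We have
\begin{equation}\label{eq:slopes}
\begin{aligned}
P_j(v_i)-s_i^2&\le-s_i(s_i-s_j)<0 &&\text{for}\ i<j,\\
P_j(v_i)-s_i^2&=s_js_i\bigl(p_j(u_i)-c_i\bigr)>0 &&\text{for}\ i=j+1.
\end{aligned}
\end{equation}
For $j<m$, the value $g_j(t_{j+2})$ is a fixed positive multiple of $\ve^{j+1}$, and the later variation of $g_j$ is $O(\ve^{j+2})$.
Hence $g_j>0$ outside $[t_j,t_{j+1}]$ if $\ve$ is small.
In other words, $l_j$ attains the maximum at $\xi(t)$ exactly when $t\in[t_j,t_{j+1}]$.
Thus $\xi$ is a gradient curve of $f$.

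For small $w$, let $\zeta$ start from $w$ with velocity $v_0$ and switch successively from $v_{i-1}$ to $v_i$ on reaching $\{l_{i-1}=l_i\}$.
By \eqref{eq:slopes}, $l_i-l_{i-1}$ is strictly increasing in both directions $v_{i-1}$ and $v_i$.
The $i$-th switch occurs at time $t_i-\tau_i$, and the $i$-th piece of $\zeta$ is $\xi(t_i)+(t-t_i)v_i+w_i$, where $w_0=w$ and
\begin{equation}\label{eq:switch}
\tau_i=\frac{(P_{i-1}-P_i)(w_{i-1})}{(P_{i-1}-P_i)(v_{i-1})},\qquad w_i=w_{i-1}-\tau_i(v_{i-1}-v_i)=M_iw_{i-1}.
\end{equation}
Since $\zeta$ is uniformly close to $\xi$, only $l_{i-1}$ and $l_i$ can be maximal at $\zeta(t)$ for $t$ near $t_i$, and only $l_i$ for $t \in (t_i,t_{i+1})$ away from the switching times.
Therefore $l_i$ is the unique maximal function in the interior of the $i$-th piece, and $\zeta$ is a gradient curve.
Finally, $\zeta(t)-\xi(t)=Mw$ for $t$ near $t_{m+1}$.
\end{proof}

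\subsection{Normed planes}\label{ssc:plane}

Let $n=2$ and write $[x,y]:=\det(x,y)$.
Put $n_\phi:=(\cos\phi,\sin\phi)$, $n_\phi^\perp:=(-\sin\phi,\cos\phi)$ and $h(\phi):=\|n_\phi\|_*$.
By strict convexity $h$ is $C^1$, and the distribution $h+h''$ is a nonnegative measure without atoms (see \cite{Sc}).
Define
\[ p:=\frac{\langle n_\phi,\cdot\rangle}{h},\qquad u:=hn_\phi+h'n_\phi^\perp,\qquad\nu:=\frac{n_\phi^\perp}{h}. \]
Then $z:=(u,p)$ is a continuous parametrization of $\cN$, and $p=[\cdot,\nu]$.
From now on we use the parameter $\theta\in\R$ with $\d\theta=h^{-2}\,\d\phi$, and denote by $\mu$ the measure $h(h+h'')$ transported to the $\theta$-axis.
Differentiation gives
\begin{equation}\label{eq:frame}
\d\nu=-u\,\d\theta,\qquad\d p=[u,\cdot]\,\d\theta,\qquad\d u=\nu\,\d\mu.
\end{equation}
Thus $\d\theta$ and $\d\mu$ are twice the areas swept out by $p$ and $u$.
The period is $\Theta:=2|\sB^\circ|$ and $\mu([0,\Theta])=2|\sB|$, where $|\sB|$ denotes the area.
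Let $r$ be the density of the absolutely continuous part of $\mu$, and put
\[ \sigma(\theta):=\int_0^\theta\sqrt{r}. \]
Since $r=h^3(h+h'')$ almost everywhere, \eqref{eq:Omega} reads $\Omega=\sigma(\Theta)$.
This is the $L_2$-affine surface area of $\sB$ \cite{Lu}, expressed as a Hellinger integral of cone measures as in \cite{We}.
For smooth norms it is also known as the total Landsberg angle (see \cite{Wu}).

We define
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{2\Lambda D|\sB^\circ|}{\Omega}\in(0,\infty],\qquad\text{where}\ D:=\max_{x,y\in\sB}[x,y].
\end{equation}
A linear change of coordinates multiplies $D$ and $\d\mu$ by the modulus of its determinant and divides $\d\theta$ by it.
Hence $\Omega$ and $\Gamma$ are independent of the coordinates.

We call the coordinates \emph{normalized} if the standard basis $e_1,e_2$ lies in $\sS$ and attains the maximum $D$.
In such coordinates, which always exist,
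\begin{equation}\label{eq:normal}
D=1,\qquad|\sB|\le|\sB^\circ|,\qquad4\le\Theta\le8\Lambda^2,\qquad\|{\pm\nu}\|\le2\Lambda^2.
\end{equation}
Indeed, $x\longmapsto[x,\cdot]$ maps $\sB$ into $\sB^\circ$, and we have $\sB\subset[-1,1]^2$, $\sB^\circ\subset[-\Lambda,1]^2$ and $\|{\pm e_i}\|\le\Lambda$.

\begin{lemma}\label{lm:Gamma}
We have $\Gamma\ge\Lambda$, and $\Gamma=1$ if and only if the norm comes from an inner product.
\end{lemma}

\begin{proof}
In normalized coordinates, $\Gamma=\Lambda\Theta/\Omega$ and $\Omega\le\sqrt{2|\sB|\Theta}\le\Theta$ by the Cauchy--Schwarz inequality.
Equality forces $\d\mu=\d\theta$.
Then $u''=-u$ by \eqref{eq:frame}, so $\sS$ is an ellipse centered at the origin.
Conversely, $\Omega=\Theta=2\pi$ for the Euclidean norm.
\end{proof}

The \emph{components} of a vector $w$ at $z=(u,p)$ are
\[ a:=p(w),\qquad b:=[u,w],\qquad\text{so that}\ w=au+b\nu. \]
Let us express one factor $M$ of the form \eqref{eq:M}, from $z$ to $\tilde z=(\tilde u,\tilde p)$ with parameter $c$, in these components.
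Put
\[ \rho:=p(\tilde u),\qquad\tilde\rho:=\tilde p(u),\qquad\delta:=\tilde p(\nu),\qquad\kappa:=[u,\tilde u]. \]
Applying $\tilde p$ to $\tilde u=\rho u+\kappa\nu$ gives $\rho\tilde\rho+\delta\kappa=1$.
Since $\tilde p(w)=\tilde\rho a+\delta b$, we have
\[ Mw=ca\tilde u+b\nu+\frac{c\delta b}{1-c\tilde\rho}(u-c\tilde u). \]
Therefore the components of $Mw$ at $\tilde z$ are
\begin{equation}\label{eq:step}
\tilde a=ca+\frac{1-c^2}{1-c\tilde\rho}\,\delta b,\qquad\tilde b=\frac{\rho-c}{1-c\tilde\rho}\,b.
\end{equation}

\section{Weak contraction in normed planes}\label{sc:plane}

\begin{theorem}[The contraction constant of a plane]\label{th:plane}
A $($possibly asymmetric$)$ strictly convex normed plane has the weak contraction property if and only if $\Omega>0$.
More precisely, $\Cp=\infty$ if $\Omega=0$, and otherwise
\begin{equation}\label{eq:main}
\Gamma\le\Cp\le\cC\le\Gamma+\Lambda^3\min\bigl\{19,A_0\sqrt{\Gamma-1}\bigr\},
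\end{equation}
where $\Gamma$ is given by \eqref{eq:Gamma} and $A_0$ is an absolute constant.
\end{theorem}

Thus $\cC/\Gamma\to1$ both when $\Gamma\to1$ and when $\Gamma\to\infty$ with $\Lambda$ bounded.
For symmetric norms, \eqref{eq:normal} gives $4/\Omega\le\Gamma\le8/\Omega$.

\begin{proof}
Steps~\ref{st:lin}--\ref{st:rough} give the upper bound, and Steps~\ref{st:real} and \ref{st:lower} the lower bound.
We work in normalized coordinates.

\begin{step}\label{st:lin}
Assume that $h$ is $C^\infty$ with $h+h''>0$; we then call the norm \emph{smooth}.
Let $f$ be regular, with minimizer $x_*$.
The vector field $\cL(-\d f)$ is locally Lipschitz and is $C^\infty$ away from $x_*$.
Hence the gradient curves form a flow $G_t$, which preserves $\R^2\setminus\{x_*\}$ and is smooth there.
Take $x\ne x_*$ and $w_0\in\sS$, and put $\xi(t):=G_t(x)$ and $w(t):=(\d G_t)_x(w_0)$.
By integration along segments, a uniform bound $\|w(t)\|\le C$ implies \eqref{eq:C}.

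Write $-\d f(\xi(t))=s(t)p(\theta(t))$ with $s>0$ and $\theta$ smooth, so that $\dot\xi=su$.
Let $H$ be the Hessian of $f$ at $\xi(t)$, and set
\[ \alpha:=H(u,u)\ge0,\qquad\beta:=rH(\nu,\nu)\ge0. \]
By \eqref{eq:frame} we have $-sH(u,\cdot)=\dot sp+s\dot\theta[u,\cdot]$, whence $\dot s=-\alpha s$ and $\dot\theta=-H(u,\nu)$.
Differentiating $\cL(sp)=su$ in $s$ and $\theta$ shows that $\d\cL_{sp}(P)=P(u)u+rP(\nu)\nu$ for every covector $P$.
Therefore
\[ \dot w=-H(w,u)u-rH(w,\nu)\nu. \]
The components of $w(t)$ at $z(\theta(t))$ then satisfy $\dot a=\dot\theta b-H(w,u)$ and $\dot b=-r\dot\theta a-rH(w,\nu)$.
Substituting $w=au+b\nu$ and using $H(u,\nu)^2\le H(u,u)H(\nu,\nu)$, we arrive at
\begin{equation}\label{eq:lin}
\dot s=-\alpha s,\qquad\dot a=-\alpha a+2b\dot\theta,\qquad\dot b=-\beta b,\qquad\dot\sigma^2\le\alpha\beta,
\end{equation}
where $\dot\sigma=\sqrt r\,\dot\theta$.
In particular, $s$ and $|b|$ are non-increasing and $b$ keeps its sign.
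The initial values satisfy $|a_0|\le\Lambda$ and $|b_0|\le1$, so \eqref{eq:normal} gives
\begin{equation}\label{eq:w}
\|w(t)\|\le\Lambda|a(t)|+2\Lambda^2.
\end{equation}
\end{step}

\begin{step}\label{st:lyap}
In \eqref{eq:lin}, the growth of $a$ is driven by $\dot\theta$, whereas the damping controls only $\dot\sigma$.
We absorb the difference into a periodic function.
Put $k:=\Theta/\Omega\ge1$, so that $\Gamma=\Lambda k$.
The function $\psi(\theta):=\theta-k\sigma(\theta)+\mathrm{const}$ is $\Theta$-periodic.
Choose the constant so that $\min\psi=0$, and put $\omega:=\max\psi$.
Since $\psi'\le1$, we have $\omega\le\Theta$.
We claim that
\begin{equation}\label{eq:lyap}
\sqrt{a^2+k^2b^2}\le\sqrt{a_0^2+k^2b_0^2}+2\omega|b_0|.
\end{equation}

This is clear if $b_0=0$.
Otherwise, replacing $(a,b)$ with $(-a,-b)$ if necessary, assume $b>0$.
Let $A$ be either of the functions
\[ a-2\psi b,\qquad-a-2(\omega-\psi)b. \]
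With the corresponding sign, we have $A\le\pm a\le A+2\omega b$, and \eqref{eq:lin} yields
\[ \dot A\le-\alpha A+2kb|\dot\sigma|+2\omega\beta b. \]
For $F:=\sqrt{A_+^2+k^2b^2}$, it follows that
\[ F\dot F\le-\bigl(\alpha A_+^2-2|\dot\sigma|A_+kb+\beta k^2b^2\bigr)+2\omega\beta bA_+\le2\omega\beta bF, \]
because $\dot\sigma^2\le\alpha\beta$.
Hence $F+2\omega b$ is non-increasing, and
\[ \sqrt{(\pm a)_+^2+k^2b^2}\le F+2\omega b\le F(0)+2\omega b_0\le\sqrt{a_0^2+k^2b_0^2}+2\omega b_0. \]
The two signs together give \eqref{eq:lyap}.
\end{step}

\begin{step}\label{st:upper}
From \eqref{eq:w}, \eqref{eq:lyap} and $\omega\le8\Lambda^2$, we obtain
\[ \|w(t)\|\le\Lambda(\Lambda+k+16\Lambda^2)+2\Lambda^2\le\Gamma+19\Lambda^3. \]
To improve this for $\Gamma$ near $1$, put $\eta:=\int_0^\Theta|1-r|\,\d\theta$.
Since $\int_0^\Theta r\,\d\theta=2|\sB|\le\Theta$,
\[ \eta^2\le\int_0^\Theta(1-\sqrt r)^2\,\d\theta\int_0^\Theta(1+\sqrt r)^2\,\d\theta\le4(\Theta^2-\Omega^2)=4\Theta^2(1-k^{-2}). \]
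As $\Lambda,k\le\Gamma$, this shows $\eta=O(\sqrt{\Gamma-1})$ for $\Gamma\le2$, with an absolute constant.
Moreover, $(k-1)\Omega=\int_0^\Theta(1-\sqrt r)\,\d\theta$ implies
\[ 2\omega\le\int_0^\Theta|1-k\sqrt r|\,\d\theta\le\int_0^\Theta|1-\sqrt r|\,\d\theta+(k-1)\Omega\le2\eta. \]
For a fixed $v\in\sS$, the function $p(v)^2+[u,v]^2$ of $\theta$ equals $1$ where $u=v$.
Its derivative is $2p(v)[u,v](1-r)$, so it stays within $2\Lambda\eta$ of $1$.
If $2\Lambda\eta<1$, we thus deduce from \eqref{eq:lyap} that
\[ \sqrt{1-2\Lambda\eta}\,\|w(t)\|\le k\sqrt{1+2\Lambda\eta}+2\eta. \]
Hence there are absolute constants $\gamma_0,A_0>0$ such that $\|w(t)\|\le1+A_0\sqrt{\Gamma-1}$ whenever $\Gamma-1\le\gamma_0$.
Enlarging $A_0$ so that $A_0\sqrt{\gamma_0}\ge19$, we obtain the upper bound in \eqref{eq:main} for smooth norms and regular functions.
\end{step}

\begin{step}\label{st:rough}
For a general norm, let $h_j$ be the convolution of $h$ with the Poisson kernel of radius $1-1/j$.
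Then $h_j>0$ and $h_j+h_j''>0$, so $h_j$ defines a smooth norm, and these norms converge to $\|\cdot\|$.
By Fatou's theorem on Poisson integrals of measures, $h_j+h_j''$ converges almost everywhere to the density of the absolutely continuous part of $h+h''$.
The functions $\sqrt{1+h_j''/h_j}$ are bounded in $L^2$, and therefore converge in $L^1$.
Hence $\Omega_j\to\Omega$, $\Lambda_j\to\Lambda$ and $\Gamma_j\to\Gamma$.
If $\Omega>0$, then Step~\ref{st:upper} and Lemma~\ref{lm:approx}, applied with \eqref{eq:fj}, prove the upper bound in general.
\end{step}

\begin{step}\label{st:real}
For the lower bound we make no smoothness assumption.
Let $\theta_0<\theta_1$, let $\lambda$ be a positive continuous function on $[\theta_0,\theta_1]$, and consider the equality case of \eqref{eq:lin}:
\begin{equation}\label{eq:control}
\frac{\d a}{\d\theta}=-\lambda\sqrt r\,a+2b,\qquad\frac{\d b}{\d\theta}=-\frac{\sqrt r}{\lambda}\,b.
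\end{equation}
We claim that its solution operator is a limit of transfer maps from $z(\theta_0)$ to $z(\theta_1)$, written in components.
The singular part of $\mu$ does not appear in \eqref{eq:control}, which is why $\Omega$ is the relevant quantity.

Chains can be concatenated and $\lambda$ is a uniform limit of step functions, so we may assume that $\lambda$ is constant.
Divide $[\theta_0,\theta_1]$ into intervals $I$ of equal length $\Delta$, and let $\Delta\to0$.
All error terms below are uniform in $I$.
For the step between the endpoints of $I$, \eqref{eq:frame} and the uniform continuity of $u$ and $\nu$ give
\[ \delta=\bigl(1+o(1)\bigr)\Delta,\qquad\kappa=\bigl(1+o(1)\bigr)\mu(I). \]
Put $\ve:=\sqrt{\delta\kappa}=o(1)$.
The numbers $\rho,\tilde\rho$ lie in $(0,1]$ and have product $1-\ve^2$.
Thus both lie in $[1-\ve^2,1]$, and
\[ (1-\rho)+(1-\tilde\rho)=\ve^2+(1-\rho)(1-\tilde\rho)=\bigl(1+o(1)\bigr)\ve^2. \]
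Choose $c:=1-\lambda(\ve+\Delta^2)$, which satisfies $0<c<\rho$ for small $\Delta$.
Then $1-c\tilde\rho=(1+o(1))(1-c)$, and consequently
\[ \frac{1-c^2}{1-c\tilde\rho}=2+o(1),\qquad
1-\frac{\rho-c}{1-c\tilde\rho}=\frac{(1-\rho)+c(1-\tilde\rho)}{1-c\tilde\rho}=\frac{1+o(1)}{\lambda}\cdot\frac{\ve^2}{\ve+\Delta^2}. \]
The last fraction differs from $\ve$ by at most $\Delta^2$.
Let $r_\Delta$ be the step function equal to $\mu(I)/\Delta$ on each $I$, so that $\ve=(1+o(1))\int_I\sqrt{r_\Delta}\,\d\theta$.
The matrix of \eqref{eq:step} is then
\[ \mathrm{Id}+\int_I\begin{pmatrix}-\lambda\sqrt{r_\Delta}&2\\0&-\sqrt{r_\Delta}/\lambda\end{pmatrix}\d\theta+o(1)\int_I(1+\sqrt{r_\Delta})\,\d\theta. \]
By Lebesgue's differentiation theorem for measures, $r_\Delta\to r$ almost everywhere.
Since $\sqrt{r_\Delta}$ is bounded in $L^2$, it converges to $\sqrt r$ in $L^1$.
Hence the distances between these matrices and the solution operators of \eqref{eq:control} over the intervals $I$ have sum $o(1)$.
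All partial products are uniformly bounded, so the full product converges to the solution operator over $[\theta_0,\theta_1]$, as claimed.

By Lemma~\ref{lm:chain}, any concatenation of such solution operators and of the projections $\Pi_z\colon(a,b)\longmapsto(0,b)$ increases norms by a factor of at most $\Cp$.
\end{step}

\begin{step}\label{st:lower}
If $\Omega=0$, then $r=0$ almost everywhere and \eqref{eq:control} has the unbounded solution $(a,b)=(2\theta,1)$.
Thus $\Cp=\infty$.

Suppose $\Omega>0$.
Let $\chi(t):=\sin2t$ on $[0,\pi/2]$ and $\chi:=0$ elsewhere, and put $k(y):=\int_\R\chi(\sigma(\theta)-y)\,\d\theta$.
Since $\sigma(\theta+\Theta)=\sigma(\theta)+\Omega$ and $\int_\R\chi=1$,
\[ \int_0^\Omega k(y)\,\d y=\int_0^\Theta\sum_{j\in\mathbb Z}\int_0^\Omega\chi\bigl(\sigma(\theta)+j\Omega-y\bigr)\,\d y\,\d\theta=\Theta. \]
Fix $y$ with $k(y)\ge\Theta/\Omega$.
For small $\ve>0$, let $[\theta_1,\theta_2]$ be the interval where $\ve\le\sigma-y\le\pi/2-\ve$.
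Choose $\theta_0\in[\theta_1-\Theta,\theta_1)$ with $u(\theta_0)=e_2$, and $\theta_3\in(\theta_2,\theta_2+\Theta]$ with $\|{-u(\theta_3)}\|=\Lambda$.
We start at $\theta_0$ from the unit vector $e_1$, for which $b=-1$, and apply \eqref{eq:control} three times.

On $[\theta_0,\theta_1]$, take $\lambda=1/\ve$ and then apply $\Pi_{z(\theta_1)}$.
The result is $(0,b_1)$ with $-1\le b_1\le-\e^{-\ve\Omega}$.

On $[\theta_1,\theta_2]$, take $\lambda=\cot(\sigma-y)$.
Then $b=b_1\cos(\sigma-y)/\cos\ve$ and $(a\sin(\sigma-y))'=2b\sin(\sigma-y)$.
The values at $\theta_2$ are
\[ a_2=\frac{b_1}{\cos^2\ve}\int_{\theta_1}^{\theta_2}\chi(\sigma-y)\,\d\theta,\qquad b_2=b_1\tan\ve. \]

On $[\theta_2,\theta_3]$, take $\lambda=\ve$.
The final values satisfy $|b_3|\le|b_2|$ and $|a_3-a_2|\le\ve\Omega|a_2|+2\Theta|b_2|$.

As $\ve\to0$, we have $(a_3,b_3)\to(-k(y),0)$.
Therefore
\[ \Cp\ge\lim_{\ve\to0}\|a_3u(\theta_3)+b_3\nu(\theta_3)\|=\Lambda k(y)\ge\Gamma, \]
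which finishes the proof.
\end{step}
\end{proof}

\section{A logarithmic estimate in all normed planes}\label{sc:log}

A large expansion requires the gradient curve to turn many times at nearly constant speed.
Convexity allows this only on rapidly shrinking scales, which leads to an estimate independent of $\Omega$.

\begin{theorem}[The universal modulus in the plane]\label{th:log}
\leavevmode
\begin{enumerate}[{\rm (i)}]
\item Let $\xi,\zeta$ be gradient curves of a convex function $f$ on a $($possibly asymmetric$)$ strictly convex normed plane.
Suppose that $|\del f|\le L$ on a neighborhood of the segment between $\xi(0)$ and $\zeta(0)$, and put $d:=\|\zeta(0)-\xi(0)\|$.
Then, for every integer $N\ge1$,
\begin{equation}\label{eq:log}
\|\zeta(t)-\xi(t)\|\le250\Lambda^3Nd+4\Lambda N^{-N}Lt.
\end{equation}
\item For every $N\ge1$, there are $q\in(2,\infty)$, a $1$-Lipschitz polyhedral function on $\ell_q^2$, gradient curves $\xi,\zeta$ with $d=(200N)^{-2N-3}$, and $t\in(1,2)$ such that $\|\zeta(t)-\xi(t)\|\ge Nd/2$.
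\end{enumerate}
\end{theorem}

For $d>0$ and $R:=Lt/d\ge16$, the least $N$ with $N^N\ge R$ turns \eqref{eq:log} into
\[ \|\zeta(t)-\xi(t)\|\le A_1\Lambda^3\frac{\log R}{\log\log R}\,d \]
with an absolute constant $A_1$.
By (ii), no factor of smaller order works uniformly for all symmetric norms.

\begin{proof}
\setcounter{step}{0}
The first two steps prove (i), and the third proves (ii).

\begin{step}\label{st:turn}
Let the norm be smooth and $f$ regular, and keep the notation of \eqref{eq:lin}.
Fix $T>0$ and an initial point $x\ne x_*$ with $s(0)\le L$.
We show that
\begin{equation}\label{eq:alt}
\|w(T)\|\le250\Lambda^3N\qquad\text{or}\qquad\max_\pm\bigl\|{\pm(\xi(T)-x_*)}\bigr\|\le2\Lambda N^{-N}LT.
\end{equation}
Put $t_0:=0$, and let $t_j$ be the first time after $t_{j-1}$ at which $|\theta(t_j)-\theta(t_{j-1})|=\Theta$.
This defines finitely many times $t_0<\dots<t_J\le T$.
Set $t_{J+1}:=T$ and $s_j:=s(t_j)$.

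Suppose first that $s_{i+N+1}<s_i/2$ whenever $0\le i\le J-N-1$; this includes the case $J=0$.
By \eqref{eq:lin}, the derivative of $a/s$ is $2b\dot\theta/s$, so
\[ a(T)=\frac{s(T)}{s_0}a_0+2\sum_{j=1}^{J+1}\frac{s(T)}{s_j}\int_{t_{j-1}}^{t_j}\frac{s_jb}{s}\,\dot\theta\,\d t. \]
On $[t_{j-1},t_j]$, the function $s_jb/s$ has modulus at most $1$ and total variation at most $2$, and $|\theta-\theta(t_{j-1})|\le\Theta$.
Integration by parts bounds the modulus of each integral by $3\Theta$.
By our assumption, $\sum_js(T)/s_j\le2(N+1)+1\le5N$.
Thus $|a(T)|\le\Lambda+240\Lambda^2N$, and \eqref{eq:w} gives the first alternative in \eqref{eq:alt}.

Suppose next that $s_{i+N+1}\ge s_i/2$ for some $i\le J-N-1$.
Put $y:=\xi(t_{i+N+1})$, $E(t):=f(\xi(t))-f(y)$ and $p_t:=p(\theta(t))$.
Since $\dot E=-s^2$ and $s$ is non-increasing, the length of $\xi|_{[t,t']}$ is at most $(E(t)-E(t'))/s(t')$.
Convexity gives
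\begin{equation}\label{eq:half}
s(t)\,p_t\bigl(y'-\xi(t)\bigr)\ge E(t)\ge0\quad\text{if}\ f(y')\le f(y)\ \text{and}\ t\le t_{i+N+1}.
\end{equation}
Let $i<j\le i+N$ and $t=t_{j-1}$.
There is $t'\in(t_{j-1},t_j)$ such that $p_{t'}$ is a negative multiple of $p_t$.
By \eqref{eq:half} we have $p_t(y-\xi(t'))\le0$, and hence
\[ \frac{E(t)}{s(t)}\le p_t\bigl(y-\xi(t)\bigr)\le p_t\bigl(\xi(t')-\xi(t)\bigr)\le\frac{E(t)-E(t')}{s(t')}. \]
It follows that
\[ E(t_j)\le E(t')\le\Bigl(1-\frac{s_j}{s_{j-1}}\Bigr)E(t_{j-1})\le\log\Bigl(\frac{s_{j-1}}{s_j}\Bigr)E(t_{j-1}). \]
These $N$ logarithms have sum at most $\log2<1$.
The arithmetic--geometric mean inequality therefore yields $E(t_{i+N})\le N^{-N}E(t_i)\le N^{-N}s_i^2T$.
Thus the arc $\xi([t_{i+N},t_{i+N+1}])$ has length at most $2N^{-N}LT$.
Along this arc $p_t$ takes every direction.
By \eqref{eq:half} and the separation theorem, its convex hull contains $\{f\le f(y)\}$, and in particular $\xi(T)$ and $x_*$.
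This gives the second alternative in \eqref{eq:alt}.

Now let $x$ run through the segment between the two initial points, and let $Z$ be the closed subset where $G_T(x)$ satisfies the second alternative.
Outside $Z$ we have $\|(\d G_T)_x(v)\|\le250\Lambda^3N\|v\|$.
If $Z$ is nonempty, the images of its first and last points are at distance at most $4\Lambda N^{-N}LT$.
Integrating before the first and after the last point (or over the whole segment if $Z=\emptyset$) proves \eqref{eq:log} in the smooth case.
\end{step}

\begin{step}
In general, approximate the norm by smooth ones as in the proof of Theorem~\ref{th:plane}, and $f$ by \eqref{eq:fj}.
The slopes of $f_j$ are locally uniformly bounded, and are at most $L+o(1)$ on the segment.
It remains to check the two conditions of Lemma~\ref{lm:approx}.
The first follows from \eqref{eq:log} for $G^j$ and the monotonicity of the speed.

For the second, let $f(y)<f(x_0)$.
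From $-\d f_j(x)(y-x)\ge f_j(x)-f_j(y)$ we see that $-\d f_j(x)(y-x_0)>0$ for all $x$ in a fixed neighborhood of $x_0$ and all large $j$.
Orbits starting in a smaller ball about $x_0$ remain in this neighborhood for a uniform time.
During that time $p_t$ stays in a half-plane, so $J=0$ in Step~\ref{st:turn} and the first alternative in \eqref{eq:alt} holds with $N=1$.
This is the required Lipschitz bound, and (i) follows.
\end{step}

\begin{step}
Consider first $\ell_\infty^2$, for which the algebraic formula \eqref{eq:step} is equally valid, with $\nu$ defined by $p=[\cdot,\nu]$.
Let $U_j$ and $V_j$ be the rotations of the vector $(1,1)$ and the covector $(1,0)$ through the angle $j\pi/2$.
Take the chain
\[ (U_0,V_0),\ (U_0,V_1),\ (U_1,V_1),\ (U_1,V_2),\ \dots,\ (U_N,V_N) \]
with $m=2N$ steps, and $c_i=c:=1-1/(4N)$, so that $c^m>1/2$.
At every step $\rho=\tilde\rho=1$, while $\delta$ is alternately $1$ and $0$.
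Thus $\tilde a=ca+(1+c)\delta b$ and $\tilde b=b$.
The vector $e_2$ has initial components $(0,1)$, and hence
\[ \|M_i\cdots M_1e_2\|<3N\quad(1\le i\le m),\qquad\|M_m\cdots M_1e_2\|>N/2. \]

Each pair in the chain is a limit, as $q\to\infty$, of pairs in the set $\cN$ of $\ell_q^2$.
For $(U_0,V_0)$, use the unit vector $((1-1/q)^{1/q},q^{-1/q})$ and its supporting covector; the other cases are symmetric.
For large $q$ we obtain a chain in $\ell_q^2$ with the same strict inequalities.

Apply the construction of Lemma~\ref{lm:chain} to this chain, with $\ve:=1/(200N)$ and $w:=\ve^{m+3}e_2$.
We have to check that these choices are small enough.
The functions $l_j$ are $1$-Lipschitz, and all slopes of $g_j$ have modulus at most $2$.
For large $q$, those in \eqref{eq:slopes} have modulus greater than $1/(16N)>12\ve$.
Consequently, $g_j(t)\ge4\ve^{m+1}$ whenever $t$ is at distance at least $\ve^m/3$ from $[t_j,t_{j+1}]$.
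On the other hand, \eqref{eq:switch} gives $\|w_i\|<\ve^{m+2}$ and $|\tau_i|<\ve^{m+1}$.
Thus the switches occur in the correct order, and $\zeta(t)-\xi(t)$ always lies on one of the segments $[w_{i-1},w_i]$.
It follows that $l_j$ can be maximal at $\zeta(t)$ only if $t$ is within $\ve^m/3$ of $[t_j,t_{j+1}]$.
As in Lemma~\ref{lm:chain}, $\xi$ and $\zeta$ are therefore gradient curves, and (ii) holds for $t$ near $t_{m+1}\in(1,2)$.
\end{step}
\end{proof}

\section{Failure of weak contraction in higher dimensions}\label{sc:high}

\begin{theorem}[Rigidity for $n\ge3$]\label{th:high}
Let $(\R^n,\|\cdot\|)$ be a $($possibly asymmetric$)$ strictly convex normed space with $n\ge3$.
If $\Cp<\infty$, then the norm comes from an inner product.
\end{theorem}

For a smooth sphere $\sS$, products of the projections $\Pi_z$ approximate the parallel transport of the centro-affine connection, and their boundedness yields a parallel metric.
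The proof is a nonsmooth version of this observation.
Its last part is close to the proof of Beltrami's theorem by quadratic first integrals; compare \cite{Al}.

\begin{proof}
\setcounter{step}{0}
By Lemma~\ref{lm:chain}, with the last term of the chain repeated and all $c_i=0$, there is $A<\infty$ such that
\[ |\Pi_{z_m}\cdots\Pi_{z_0}w|\le A|w| \]
for all chains $z_0,\dots,z_m$ and all $w$.
We use only this property, which passes to subspaces by the Hahn--Banach theorem.
Symmetry and the parallelogram identity can be checked in three-dimensional subspaces, so we may assume $n=3$.

\begin{step}
Following the construction of extremal norms in \cite{RS}, define for $z=(u,p)\in\cN$
\[ N_z(w):=\sup|\Pi_{z_m}\cdots\Pi_{z_0}w|, \]
where the supremum is over all chains with $m\ge0$ and $z_0=z$.
This is a symmetric seminorm with kernel $\R u$, and $|\Pi_zw|\le N_z(w)\le A|w|$.
If $z'=(u',p') \in \cN$ and $p(u')>0$, then prefixing $z$ to chains from $z'$ gives
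\begin{equation}\label{eq:N}
N_{z'}(\Pi_zw)\le N_z(w).
\end{equation}
For $u'=u$ the left-hand side is $N_{z'}(w)$.
Hence $N_z$ depends only on $u$, and we write $N_u$.

Let $|u'-u|$ be so small that $p(u')$ and $p'(u)$ are positive, and let $w\in\ker p$.
Using \eqref{eq:N} in both directions, we find
\[ N_u(w)\ge N_{u'}(w)\ge N_u\bigl(w-p'(w)u'\bigr)\ge N_u(w)-|(p'-p)(w)|\,N_u(u'-u). \]
Since $|w|\le N_u(w)$, this yields
\begin{equation}\label{eq:NN}
\bigl(1-A|p'-p||u'-u|\bigr)N_u\le N_{u'}\le N_u\quad\text{on}\ \ker p.
\end{equation}
\end{step}

\begin{step}
We replace $N_u$ with a quadratic form.
To a symmetric norm on a plane, with unit ball $W$, associate the positive-definite quadratic form dual to $P\longmapsto|W|^{-1}\int_WP(x)^2\,\d x$ (the Binet--Legendre construction, see \cite{MT}).
This commutes with linear isomorphisms.
Moreover, changing the norm by a factor $1+O(\ve)$ changes the form by a factor $1+O(\ve)$.

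Applied to $(\R^3/\R u,N_u)$, it gives a nonnegative quadratic form $Q_u$ on $\R^3$ with kernel $\R u$.
These forms are uniformly bounded, because $Q_u=Q_u\circ\Pi_z$ and $|\cdot|\le N_u\le A|\cdot|$ on $\ker p$.
As $\ker p$ is transversal to both $u$ and $u'$, \eqref{eq:NN} implies
\begin{equation}\label{eq:QQ}
Q_{u'}(w)=Q_u(w)+O\bigl(|p'-p||u'-u||w|^2\bigr)\quad\text{for}\ w\in\ker p.
\end{equation}
For arbitrary $w$, it follows that
\[ Q_{u'}(w)=Q_{u'}\bigl(\Pi_zw+p(w)(u-u')\bigr)=Q_u(w)+O\bigl(|u'-u||w|^2\bigr). \]
Thus $Q(x,w):=\|x\|^2Q_{x/\|x\|}(w)$ is locally Lipschitz in $x\ne0$.
We put $Q(0,w):=0$.

Suppose that the norm is differentiable at $u\in\sS$.
Then $p'\to p$ as $u'\to u$, and $\|u+ty\|=1+o(t)$ for $y\in\ker p$.
Hence \eqref{eq:QQ} gives
\begin{equation}\label{eq:par}
Q(u+ty,w)=Q(u,w)+o(t)\quad\text{for}\ y,w\in\ker p.
\end{equation}
\end{step}

\begin{step}
We show that $Q(x,w)=Q(w,x)$.
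With $u$ as in \eqref{eq:par}, write an arbitrary vector as $w=au+y$ with $y\in\ker p$.
Since $(1+at)w-a(u+tw)=y$, we have
\[ Q(u+tw,w)=\frac{Q(u+tw,y)}{(1+at)^2}=Q\Bigl(u+\frac{t}{1+at}\,y,\,y\Bigr)=Q(u,w)+o(t). \]
By homogeneity, the derivative of $Q(\cdot,w)$ in the direction $w$ vanishes at every point where the norm is differentiable, hence almost everywhere.
By Fubini's theorem and continuity, the locally Lipschitz function $Q(\cdot,w)$ is constant on each line parallel to $w$ that misses the origin.
For linearly independent $x$ and $w$, we conclude that
\[ Q(x,w)=Q(x+w,w)=Q(x+w,x)=Q(w,x), \]
where the middle equality holds because $x+w$ is in the kernel of $Q(x+w,\cdot)$.
For dependent vectors both sides vanish.
\end{step}

\begin{step}
The function $Q$ is now quadratic in each variable.
Let $T(x,x';w,w')$ be its polarization in both variables.
It is symmetric within each pair and under exchange of the pairs.
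Hence
\[ T(x,x';w,w')-T(x,w';w,x') \]
is skew-symmetric in $(x,w)$ and in $(x',w')$, so it is a bilinear form in $x\times w$ and $x'\times w'$.
The coefficient of $t^2$ in $Q(x+tw,x+tw)=0$ shows that $T(x,w;w,x)=-Q(x,w)/2$.
The value of the bilinear form at $(x',w')=(x,w)$ is therefore $3Q(x,w)/2$.
Thus $Q(x,w)$ is a quadratic form in $x\times w$, and it is positive-definite because every vector is a cross product.
After diagonalizing it by a rotation and rescaling the axes, we have
\[ Q(x,w)=|x\times w|^2=|x|^2|w|^2-\langle x,w\rangle^2. \]

Given $y\in\ker p$ in \eqref{eq:par}, choose a nonzero $w\in\ker p$ orthogonal to $y$.
Then \eqref{eq:par} reads $\langle u,y\rangle|w|^2=0$.
Hence $\ker p=u^\perp$ wherever the norm is differentiable.
The locally Lipschitz function $\|x\|/|x|$ thus has zero differential almost everywhere on $\R^3\setminus\{0\}$, and is constant.
\end{step}
\end{proof}

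It is proposed in \cite[Remark~3.3(c)]{Oh} to restrict attention to \emph{$K$-convex} functions with $K>0$, those satisfying
\[ f\bigl((1-s)x+sy\bigr)\le(1-s)f(x)+sf(y)-\frac K2(1-s)s\|y-x\|^2 \quad \text{for}\ s \in [0,1]. \]
For short times, this restriction gains nothing.

\begin{corollary}\label{cr:K}
Let $(\R^n,\|\cdot\|)$ be strictly convex, $K\ge0$, and $\Phi\colon(0,\infty)\lra(0,\infty)$.
Suppose that
\[ \|\zeta(t)-\xi(t)\|\le\Phi(t)\|\zeta(0)-\xi(0)\| \]
for all gradient curves of all $K$-convex $C^\infty$-functions.
Then $\Phi_0:=\liminf_{t\downarrow0}\Phi(t)\ge\cC$.
In particular, if $\Phi_0<\infty$, then either the norm comes from an inner product, or $n=2$, $\Omega>0$ and $\Phi_0\ge\Gamma>1$.
\end{corollary}

\begin{proof}
We rescale as in \cite[Corollary~3.2]{Oh}.
Assume $\Phi_0<\infty$.
If $f$ is regular, then $cf$ is $K$-convex for all large $c$, and $\xi(c\,\cdot)$ is a gradient curve of $cf$ whenever $\xi$ is one of $f$.
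Hence the gradient curves of $f$ satisfy the estimate at time $t$ with the factor $\Phi(t/c)$, and therefore with $\Phi_0$.
Lemma~\ref{lm:approx} gives $\cC\le\Phi_0$.
The rest follows from Theorems~\ref{th:plane} and \ref{th:high} and Lemma~\ref{lm:Gamma}.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item
Let $1<q<\infty$ and $1/q+1/q'=1$.
Parametrize the first quadrant of the unit circle of $\ell_q^2$ by $u=((1-t)^{1/q},t^{1/q})$.
Then
\[ \d\mu=\frac1q\bigl(t(1-t)\bigr)^{1/q-1}\,\d t,\qquad\d\theta=\frac1{q'}\bigl(t(1-t)\bigr)^{1/q'-1}\,\d t, \]
so $\Omega=4\pi/\sqrt{qq'}$.
Thus every $\ell_q^2$ has the weak contraction property, whereas $\ell_q^3$ has it only for $q=2$.
As $q\to\infty$, both $D$ and $|\sB^\circ|$ are $2+O(1/q)$, and \eqref{eq:main} gives $\cC=(2/\pi)\sqrt q+O(1)$.

\item
By Minkowski's existence theorem \cite{Sc}, any $\pi$-periodic, non-atomic, singular finite measure of full support on the circle equals $h+h''$ for a symmetric norm.
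This norm is strictly convex and $C^1$ away from the origin, yet $\Omega=0$ and $\cC=\infty$.
In general, $\Omega=0$ means that the curvature of $\del\sB^\circ$ vanishes almost everywhere, which is the typical behavior of convex curves in the sense of Baire category \cite{Za}.

\item
Conversely, a single $C^2$-arc of positive curvature in $\sS$ makes $\Omega$ positive, however flat the rest of the strictly convex circle may be.
In particular, no quantitative modulus of convexity is necessary for \eqref{eq:C}; compare \cite[Remark~3.3(b)]{Oh}.

\item
Theorem~\ref{th:plane} leaves open the exact value of $\cC$ for a given non-Euclidean plane with $\Omega>0$.
We also do not know whether the exponent $1/2$ in \eqref{eq:main} is optimal.
\end{enumerate}
\end{remark}

\end{document}
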